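# Spectral edge of correlated random matrices and a sharp bound on reentrant stability in hetero-associative memory networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear hetero-associative memory can lose its stability as patterns are added and later regain it, as Tomoto and Teramae found for isotropic Gaussian patterns. We determine how far this reentrance can go. We consider independent key–value pairs, proportional in number to the neurons, with an arbitrary bounded joint covariance. The pairs may be Gaussian, or non-Gaussian with concentrated quadratic forms and one of two nondegeneracy conditions. We first prove that the convex hull of the eigenvalues and the origin is asymptotically an explicit deterministic set. For Gaussian patterns, the cross-covariance may be arbitrarily non-normal. We then consider the spectral radius of the dynamics, counting the neurons' retention factor $r$ as an eigenvalue. Its value after a fraction $p$ of the patterns is asymptotically at most $1+\sqrt p-p\le5/4$ times its final value, and this factor is optimal. Reentry at arbitrarily high load is impossible for $r<1/2$ and possible for $r>1/2$. The number of transitions has no universal bound: for $r$ close to one, any finite family of instability windows can be realized to any accuracy.

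---

The stability of a large interacting system is decided at the outer edge of its spectrum. Since the early studies of ecosystems and neural networks [1,2], random matrix theory has been the main tool for locating this edge. A limiting eigenvalue density does not suffice, because one eigenvalue outside its support can destabilize the system.

For sample covariance matrices, the edge is well understood. The Marchenko–Pastur law [3] allows a general population covariance, its support has an explicit parametrization [4], and the presence or absence of outliers is known [5,6]. For non-symmetric matrices, the picture beyond the circular and elliptic laws [7] is less complete. General results on outliers [8,9] assume control of the resolvent of the deterministic part of the model, which can fail when that part is far from normal.

Products of two correlated rectangular matrices connect these two settings [10,11]. Tomoto and Teramae [12] interpreted such a product as the connectivity of a hetero-associative memory [13], or equivalently of a linear attention layer [14]. For isotropic Gaussian patterns, they found that the network can be stable, unstable, and then stable again as the number of patterns grows. They asked what the properties of this reentrance are and how general it is.

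An answer requires the spectral edge for general key–value correlations. Bousseyroux and Potters [15] recently predicted candidate boundary curves for products of deterministic and rotationally invariant matrices. For a Wishart factor, their formula gives the curve in Eq. (4) below, but their derivation is heuristic and leaves open which candidates are true edges. Diagrammatic equations for general cross-covariances appear in [16]. Rigorous work includes least singular value bounds for complex data [17], and convergence of the eigenvalue distribution for fixed polynomials in random matrices, with convergence of the spectral radius in the complex Gaussian case [18]. To our knowledge, the edge has not been established for arbitrary key–value covariances, and no general constraint on reentrance is known.

In this study, we establish the edge for every bounded covariance under the distributional assumptions stated below, which all Gaussian patterns satisfy. We deduce that the depth of a reentrant instability obeys a sharp universal bound, whereas the number and positions of the instabilities can be prescribed.

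Consider $M$ independent copies of a centered pair of vectors in $\mathbb R^N$, a value $u$ and a key $v$, and the connectivity matrix
$$J_M=\frac1N\sum_{m=1}^M u_mv_m^\top. \tag{1}$$
By whitening, we write $u=W_1x$ and $v=W_2x$, where $x\in\mathbb R^n$ satisfies $\mathbb E\,xx^\top=1$. In linear attention, $x$ is a token and $W_1,W_2$ are the value and key weights. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_k$ for the Schatten norms, so that $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

Our standing assumptions involve constants $L,K_1,K_2,\dots$ that do not depend on $N$. We assume that $n\le LN$, that $\|W_1\|,\|W_2\|\le L$, that the load $\alpha=M/N$ lies in $[1/L,L]$, and that
$$\mathbb E\,|x^\top Gx-\operatorname{Tr}G|^k\le K_k\|G\|_2^k\qquad\text{for all matrices }G\text{ and all }k. \tag{2}$$
This holds for Gaussian vectors and, more generally, for independent coordinates with bounded moments of every order [5]. To show that the edge is attained, we also need one of two conditions.

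**(I)** $\operatorname{Var}(x^\top Gx)\ge\|G\|_2^2/L$ for every real symmetric $G$.

**(II)** $W_2^\top W_1$ is orthogonally similar to a direct sum of blocks, each repeated at least $N^{1/L}$ times.

Condition (I) places no restriction on the weights. It holds for independent coordinates whose fourth moments are bounded away from one, and hence for all Gaussian patterns. Condition (II) places no further restriction on the law of $x$. It covers, for example, $\pm1$ patterns in networks made of large homogeneous populations.

Let $\Sigma_{uu}=\mathbb E\,uu^\top$, $\Sigma_{vv}=\mathbb E\,vv^\top$ and $\Sigma_{uv}=\mathbb E\,uv^\top$. For $\zeta\neq0$ outside the spectrum of $\Sigma_{uv}$, put $G_\zeta=(\zeta-\Sigma_{uv})^{-1}$ and
$$F(\zeta)=\frac1N\operatorname{Tr}\big(\Sigma_{vv}G_\zeta\Sigma_{uu}G_\zeta^*\big),\qquad \Phi_\alpha(\zeta)=\zeta\Big(\alpha+\frac1N\operatorname{Tr}\Sigma_{uv}G_\zeta\Big). \tag{3}$$
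These functions define the compact convex set
$$\mathcal H_\alpha=\operatorname{conv}\Big(\{0\}\cup\{\Phi_\alpha(\zeta):F(\zeta)=\alpha\}\Big). \tag{4}$$

**Theorem 1.** *Under the standing assumptions and either (I) or (II), the Hausdorff distance between $\operatorname{conv}(\{0\}\cup\operatorname{spec}J_M)$ and $\mathcal H_\alpha$ tends to zero in probability as $N\to\infty$. Under the standing assumptions alone, for all $\delta,D>0$, every eigenvalue lies within distance $\delta$ of $\mathcal H_\alpha$ with probability $1-O(N^{-D})$.*

The covariances need not converge in any sense. Under (I), the same formula accounts for the bulk, for isolated outliers, and for eigenvalues produced by Jordan blocks of any size. In the isotropic ensemble $\Sigma_{uu}=\Sigma_{vv}=\sigma1$, $\Sigma_{uv}=\sigma\tau1$, we have $F=\sigma^2/|\zeta-\sigma\tau|^2$, and the curve in Eq. (4) is
$$\sigma\tau(1+\alpha)+\sigma\sqrt\alpha\,\big(e^{i\phi}+\tau^2e^{-i\phi}\big),\qquad0\le\phi<2\pi. \tag{5}$$
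For $\sigma=\alpha^{-1/2}$, this is the ellipse of [10–12].

The proofs are given in the Supplemental Materials. To exclude eigenvalues outside $\mathcal H_\alpha$, we store the patterns one at a time, adapting a martingale interpolation that Cheng and Montanari used for ridge regression [19]. To show that eigenvalues reach the boundary, we treat the characteristic polynomial as a random analytic function, as in [20]. If its zeros stayed away from the boundary, a high-order difference of its logarithm under resampling would be very small there. We compute this difference and find that it is too large. The argument uses no least singular value estimate.

We now turn to the recurrent memory with input $b$ and retention factor $0\le r<1$,
$$\xi_{t+1}=r\xi_t+(1-r)(J_M\xi_t+b). \tag{6}$$
The network of [12], which stores pairs $(U,V)$, is the case $u\propto U-V$, $v\propto U$. Let $\hat\rho_M$ be the larger of $r$ and the spectral radius of $r+(1-r)J_M$. The network is stable exactly when $\hat\rho_M<1$. Under the hypotheses of Theorem 1, $\hat\rho_M-\rho(\alpha)\to0$ in probability, where
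$$\rho(\alpha)=\max_{z\in\mathcal H_\alpha}|r+(1-r)z|. \tag{7}$$

The nonzero eigenvalues of $J_M$ are those of the matrix $(v_l^\top u_m/N)$, and removing patterns amounts to taking a principal submatrix. When this matrix is symmetric, interlacing makes $\hat\rho_M$ nondecreasing. Without symmetry there is no deterministic substitute, since a nilpotent matrix can have principal submatrices with arbitrarily large eigenvalues. Independence of the patterns restores monotonicity up to a universal factor.

**Theorem 2.** *Let $\alpha=M/N$ and $0<p<1$.*

*(a) For all weights $W_1,W_2$,*
$$\rho(p\alpha)\le(1+\sqrt p-p)\,\rho(\alpha)\le\tfrac54\,\rho(\alpha). \tag{8}$$
*Under the hypotheses of Theorem 1, for every $\delta>0$ and with probability tending to one, $\hat\rho_{M'}\le(1+\sqrt p-p)\hat\rho_M+\delta$ holds simultaneously for all integers $M'=pM$ in $[N/L,M]$. For each $r>0$ and each $p$, the factor $1+\sqrt p-p$ cannot be lowered, even among isotropic Gaussian ensembles.*

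*(b) If $r<1/2$ and $\rho(\alpha)<1$ at a load $\alpha\ge9/(1-2r)^2$, then $\rho<1$ at every smaller load. If $r>1/2$, then for every sufficiently large $\alpha$ there is an isotropic Gaussian ensemble with $\rho(\alpha)<1<\rho(\alpha/4r^2)$.*

Thus, once $\rho$ exceeds $5/4$, no higher load restores stability. The bound is approached by the ensemble of [12] itself, so no structured correlation produces a larger relative drop in $\rho$.

Structured correlations do change the number of transitions. The next result is a counterpart, for stability, of the designable generalization curves of [21].

**Theorem 3.** *Let $0<a_1<b_1<\dots<a_k<b_k$, and let $\mathcal I\subset(0,\infty)$ be a compact set containing none of these points. There are weights, built from finitely many fixed blocks repeated in proportion to $N$, and a number $r_0<1$ with the following property. For $r\in(r_0,1)$ and $\alpha\in\mathcal I$, the value $\rho(\alpha)$ does not depend on $N$. It is greater than one if $\alpha$ lies in some $(a_l,b_l)$, and less than one otherwise.*

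These weights satisfy (II), so the prescribed transitions occur for every pattern law that satisfies Eq. (2).

In conclusion, under the hypotheses of Theorem 1, the stability of a linear hetero-associative memory is determined by the second moments of its patterns through Eq. (4). Reentrance can occur any number of times, but it cannot lower the spectral radius by more than one fifth. Our results concern linear stability and do not address the accuracy of retrieval. For laws that violate (I), such as unbiased signs, combined with weights that violate (II), we have proved only that no eigenvalue lies beyond the predicted edge.

---

## SUPPLEMENTAL MATERIALS

### A. Derivation of the spectral edge

In this section, we prove Theorem 1.

Constants $C,c>0$, and those implicit in $\lesssim$, do not depend on $M$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(M^{-D})$ for every $D$. We write $X\prec a$ if $|X|\le M^\kappa a$ w.o.p. for every $\kappa>0$. We write $X=O_*(a)$ if $\|X\|_{L^k}\le C_ka$ for every $k$.

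Equation (2) gives $|Gx|=O_*(\|G\|_2)$, and $x^\top Gx'=O_*(\|G\|_2)$ for an independent copy $x'$. By Burkholder's inequality, the partial sums of $M$ martingale differences of size $O_*(a)$ are $\prec a\sqrt M$.

#### 1. The deterministic curve

Put $T=\alpha W_2^\top W_1$ and $S_m=M^{-1}\sum_{l\le m}x_lx_l^\top$. The nonzero eigenvalues of $J_M$ are those of $S_MT$. For $\zeta\ne0$ outside the spectrum of $T$, define
$$q=T(\zeta-T)^{-1},\qquad y=\frac{\|q\|_2^2}M,\qquad s=1+\frac{\operatorname{Tr}q}M,\qquad\Phi(\zeta)=\zeta s.$$
Since $q(\alpha\zeta)=W_2^\top G_\zeta W_1$, we have $y(\alpha\zeta)=F(\zeta)/\alpha$ and $\Phi(\alpha\zeta)=\Phi_\alpha(\zeta)$. Thus $\mathcal H_\alpha$ is the convex hull of $\{0\}\cup\Phi(\{y=1\})$. The identity $\zeta q=T+Tq$ and the Cauchy–Schwarz inequality give
$$|s|\le C,\qquad|\Phi(\zeta)-\zeta|\le C\qquad\text{whenever }y\le1. \tag{S1}$$

Fix $z_0\in\mathbb C$. Let $R$ and $\hat R$ be the largest distances from $z_0$ to a point of $\mathcal H_\alpha$ and of $\{0\}\cup\operatorname{spec}J_M$, respectively. Then $|z_0|\le R\le C$. We will prove, for every $\delta>0$, that
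$$\hat R\le R+\delta\ \text{ w.o.p.},\qquad\mathbb P(\hat R\le R-3\delta)\to0, \tag{S2}$$
using (I) or (II) only for the second statement. This implies Theorem 1. Indeed, on bounded sets $|z+te^{i\phi}|-t=\operatorname{Re}(ze^{-i\phi})+O(1/t)$, so finitely many centers $z_0$ determine the support function of a convex hull to any given accuracy.

**Lemma 1.** *Let $\Omega$ be the unbounded component of $\{y<1\}$. Then $\Phi$ is injective on $\Omega$, and $\Phi(\Omega)$ is disjoint from $\Phi(\{y=1\})$ and contains $\{|z-z_0|>R\}$. On this exterior, regarded as a function of $z=\Phi(\zeta)$,*
$$y\le R^2/|z-z_0|^2. \tag{S3}$$
*If $R>|z_0|$, the supremum of $y$ over the exterior is one.*

*Proof.* The resolvent identity gives
$$\Phi(\zeta)-\Phi(\zeta')=(\zeta-\zeta')\Big(1-\frac1M\operatorname{Tr}q(\zeta)q(\zeta')\Big).$$
The last factor is nonzero if $y(\zeta)<1$ and $y(\zeta')\le1$. This proves injectivity and disjointness, and also $|\Phi'|\ge1-y$.

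Let points of $\Phi(\Omega)$ converge to a boundary point $z\ne0$ of this open set. By Eq. (S1), their preimages are bounded and bounded away from zero. They accumulate only on $\partial\Omega$. Since $y\to\infty$ at the nonzero eigenvalues of $T$, every accumulation point has $y=1$. Hence $y\to1$ along the sequence and $z\in\mathcal H_\alpha$.

The exterior is connected, meets $\Phi(\Omega)$ near infinity, and avoids its boundary. It is therefore contained in $\Phi(\Omega)$. If $R>|z_0|$, a farthest point of $\mathcal H_\alpha$ lies in $\Phi(\{y=1\})$ and so is a nonzero boundary point of $\Phi(\Omega)$. This gives the last claim. Finally, Eq. (S3) is the Schwarz lemma for the vector-valued function $q/\sqrt M$, which vanishes at infinity. ∎

From now on, $q$, $y$ and $s$ are functions of $z$. Write $U_\varrho=\{|z-z_0|\ge\varrho\}$. By Eq. (S1), there is a constant $R_1>2(R+\delta)$ such that $\|q\|\le1$ and $y\le1/2$ on $U_{R_1/2}$.

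#### 2. Storing the patterns one at a time

Let $0<\gamma\le1/4$ and $0<\varepsilon\le\gamma/C_0$, where $C_0$ is a large constant depending only on the standing assumptions. We call a point $z$ of the exterior *admissible* if
$$|z|\ge\delta,\qquad y\le1-M^{-\varepsilon},\qquad\|q\|\le M^{1/2-\gamma}.$$

**Lemma 2.** *Uniformly over admissible $z$ and $M-\sqrt M\le m\le M$, the matrix $Q=sT(z-S_mT)^{-1}$ exists w.o.p. and satisfies*
$$\frac{\operatorname{Tr}Q}M=s-1+O(M^{-1/2+\varepsilon}),\quad\frac{\|Q\|_2^2}M=\frac y{1-y}+O(M^{-\gamma/8}),\quad\|Q\|_4\le2M^{1/2-\gamma/4}. \tag{S4}$$
*Moreover, for deterministic unit vectors $a,b$, we have $a^\top(Q-q)b=o(\|q\|)$ in probability.*

*Proof.* We interpolate by
$$q_m=T\big(\zeta-S_mT/s-(1-m/M)T\big)^{-1},\qquad q_0=q.$$
For one step, write $g=q_m$, $\tilde g=g(1+g/M)^{-1}$, $x=x_{m+1}$ and $d=s-x^\top\tilde gx/M$. If $q_m$ exists, $\|g\|<M$ and $d\ne0$, the Sherman–Morrison formula shows that $q_{m+1}$ exists and that
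$$\Delta:=q_{m+1}-q_m=\frac{\tilde gZ\tilde g}M,\qquad Z=(1+e)xx^\top-1-\frac gM,\qquad e=\frac1d-1.$$
We run this recursion with one modification: we set $e=0$ whenever $|d-1|>1/2$. We follow the quantities
$$\chi_m=\frac{\operatorname{Tr}q_m}M-(s-1),\qquad y_m=\frac{\|q_m\|_2^2}M,\qquad w_m=\|q_m\|_4^4,$$
and compare $y_m$ with $\bar y_m=y/(1-ym/M)\le M^\varepsilon$. We stop the first time one of the following fails:
$$|\chi_m|\le M^{-1/2},\qquad|y_m-\bar y_m|\le M^{-\gamma/8},\qquad w_m\le M^{2-\gamma}. \tag{S5}$$
Before that time, $\|g\|\le M^{1/2-\gamma/4}$ and $\sum_m(1+y_m)/M\le2+\varepsilon\log M$. Thus Gronwall's inequality with rates $C(1+y_m)/M$ costs a factor $M^{C\varepsilon}$.

All one-step estimates below are conditional on the past. We have
$$1-d=\chi_m+\frac{x^\top\tilde gx-\operatorname{Tr}\tilde g}M+O(y_m/M).$$
So w.o.p. the modification is never used. Also $e=O_*(M^{-1/2+\varepsilon})$, and $e=1-d+O(|1-d|^2)$ gives $|\mathbb Ee|\lesssim|\chi_m|+y_m/M$. For $G$ determined by the past, write
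$$\operatorname{Tr}GZ=(1+e)(x^\top Gx-\operatorname{Tr}G)+e\operatorname{Tr}G-\operatorname{Tr}(Gg)/M.$$
Using $|\operatorname{Tr}G|\lesssim\sqrt M\|G\|_2$, we obtain
$$\begin{aligned}\operatorname{Tr}GZ&=O_*(M^\varepsilon\|G\|_2),\\|\mathbb E\operatorname{Tr}GZ|&\lesssim M^{-1/2+\varepsilon}\|G\|_2+|\chi_m||\operatorname{Tr}G|\lesssim M^{-1/2+\varepsilon}\|G\|_1.\end{aligned} \tag{S6}$$
Next, $\Delta=(1+e)\tilde gxx^\top\tilde g/M-g\tilde g/M$. Both $|\tilde gx|^2$ and $|\tilde g^\top x|^2$ equal $\|\tilde g\|_2^2+O_*(\sqrt{w_m})$, and $\|g\tilde g\|_2\lesssim\sqrt{w_m}$. Hence
$$\|\Delta\|_2=y_m+O_*(M^{-\gamma/2}),\qquad\|g^*\Delta\|_2+\|\Delta g^*\|_2=O_*\big(\sqrt{w_my_m/M}\big). \tag{S7}$$

We now improve each bound in Eq. (S5), up to and including the stopping time.

*The trace.* The increment of $\chi_m$ is $\operatorname{Tr}GZ$ with $G=\tilde g^2/M^2$. Here $\|G\|_2\lesssim M^{-1-\gamma/2}$ and $|\operatorname{Tr}G|\lesssim y_m/M$. Equation (S6) and the Burkholder and Gronwall inequalities give $\chi_m\prec M^{-1/2-\gamma/2+C\varepsilon}$.

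*The Hilbert–Schmidt norm.* The increment of $y_m$ is $2\operatorname{Re}\operatorname{Tr}GZ+\|\Delta\|_2^2/M$ with $G=\tilde gg^*\tilde g/M^2$. Here $\|G\|_1\lesssim M^{-1/2-\gamma/4+\varepsilon}$ and $\|G\|_2\lesssim M^{-1/2-\gamma/2+\varepsilon}$. The increment therefore equals $y_m^2/M$, up to errors whose partial sums are $\prec M^{-\gamma/4+2\varepsilon}$. The increment of $\bar y_m$ is $\bar y_m^2/M+O(M^{-2+3\varepsilon})$. Hence $y_m-\bar y_m\prec M^{-\gamma/4+C\varepsilon}$.

*The fourth Schatten norm.* Expanding $\|(g+\Delta)^*(g+\Delta)\|_2^2$ gives
$$w_{m+1}-w_m\le4\operatorname{Re}\operatorname{Tr}GZ+C\big(\|g^*\Delta\|_2^2+\|\Delta g^*\|_2^2+\|\Delta\|_2^4\big),$$
where $G=\tilde gg^*gg^*\tilde g/M$ and $\|G\|_1\lesssim w_mM^{-1/2-\gamma/4}$. The right side has mean $\lesssim(1+y_m)w_m/M+M^{4\varepsilon}$ and is $O_*(M^{3/2-5\gamma/4+\varepsilon})$. Since $w_0\le M^{2-2\gamma}$, we get $w_m\prec M^{2-5\gamma/4+C\varepsilon}$.

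For large $C_0$, these three bounds are stronger than Eq. (S5), so w.o.p. the process never stops. Finally,
$$Q=q_m\big(1+(1-m/M)q_m\big)^{-1},\qquad(1-m/M)\|q_m\|\le M^{-\gamma/4},$$
which gives Eq. (S4).

For the last claim, Eq. (S6) gives $|\mathbb E\,\Delta b|\lesssim M^{-1-\gamma/4+\varepsilon}|gb|$, and the formula for $\Delta$ gives $\mathbb E|\Delta b|^2\lesssim y_m|gb|^2/M$. So the stopped process satisfies $\mathbb E|q_mb|^2\lesssim M^{C\varepsilon}\|q\|^2$. By Eq. (S6) again, $a^\top\Delta b=O_*(M^{-1/2-\gamma/4+\varepsilon}|gb|)$. Summing the drift and martingale parts shows that $a^\top(q_m-q)b$ has $L^2$ norm $\lesssim M^{-\gamma/4+C\varepsilon}\|q\|$. Also $|(Q-q_m)b|\lesssim M^{-\gamma/4}|q_mb|$ w.o.p. ∎

#### 3. Absence of eigenvalues beyond the edge

At an admissible point, $|s|\ge c$ by Eq. (S1), and
$$(z-S_mT)^{-1}=(1+S_mQ/s)/z.$$
Since $\|S_m\|\le\operatorname{Tr}S_m\lesssim M$ w.o.p., this resolvent has norm at most $M^2$ w.o.p.

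Suppose that all of $U_\varrho$ is admissible. A union bound over a net of mesh $M^{-3}$ in $U_\varrho\cap\{|z|\le M^2\}$ shows that, w.o.p.,
$$\operatorname{spec}(S_mT)\subset\{|z-z_0|\le\varrho-M^{-3}\}\qquad(M-\sqrt M\le m\le M), \tag{S8}$$
and that the resolvent is bounded by $2M^2$ throughout $U_\varrho$.

On $U_{R+\delta}$ we have $|z|\ge\delta$, and $y\le1-c$ by Eq. (S3). Also $\|q\|\le\sqrt M$ on the circle of radius $R+\delta/2$, and $\|q\|\le1$ on $U_{R_1/2}$. The three-circles theorem gives $\|q\|\le M^{1/2-\gamma}$ on $U_{R+\delta}$ for some constant $\gamma>0$. So this set is admissible, and Eq. (S8) proves the first half of Eq. (S2).

#### 4. Resampling the log-determinant

Suppose that the second half of Eq. (S2) fails. Along a subsequence, the event $\mathcal E=\{\hat R\le R-3\delta\}$ then has probability at least $c$. In particular, $|z_0|\le R-3\delta$.

Consider the annulus $R-\delta<|z-z_0|<R_1$, and call its outer circle $\Gamma$. There is a constant $\theta\in(0,1)$ such that any subset of $\Gamma$ of at least half its length has harmonic measure at least $\theta$, seen from any point with $R\le|z-z_0|\le R_1/2$. This follows from the positivity of the Poisson kernel and compactness. We choose, in this order,
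$$\eta=\frac\theta{100},\quad j_2>\frac{40}\theta,\quad\gamma=\min\Big\{\frac\eta{4j_2},\frac1{4L}\Big\},\quad\varepsilon=\frac\gamma{C_0},\quad j_1>\frac8{\theta\varepsilon},$$
where $j_1$ and $j_2$ are even integers.

Among the points of the exterior at which $y\ge1-M^{-\varepsilon}$ or $\|q\|\ge M^{1/2-\gamma}$, let $z_*$ be one farthest from $z_0$. It exists by Lemma 1, and $\varrho=|z_*-z_0|$ lies in $(R,R_1/2)$. All of $U_\varrho$ is admissible. After passing to a further subsequence, one of two cases holds for every $M$:
$$\text{Case 1: }\ y(z_*)=1-M^{-\varepsilon};\qquad\qquad\text{Case 2: }\ \|q(z_*)\|=M^{1/2-\gamma}.$$
Under (II), $\|q\|^2\le N^{-1/L}\|q\|_2^2\le N^{-1/L}M$, which excludes Case 2.

For a sample $X=(x_1,\dots,x_M)$, let $\lambda_i$ be the eigenvalues of $S_MT$. If all of them satisfy $|\lambda_i-z_0|\le\varrho-M^{-3}$, put
$$f(z;X)=\sum_i\operatorname{Log}\Big(1-\frac{\lambda_i-z_0}{z-z_0}\Big),$$
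and otherwise put $f=0$. Then $|f|\lesssim M\log M$ on $U_\varrho$. On $\mathcal E$, the function $f$ is analytic and $O(M)$ on the larger set $U_{R-\delta}$.

We need the dependence of $f$ on $\ell\le M^{1/2-2\varepsilon}$ selected vectors. We allow these independent vectors to have densities at most $2$ with respect to the law of $x$. Let $Q$ be built from the other $M-\ell$ vectors. For selected indices $a,b$, define
$$K_{ab}=\frac{x_a^\top Qx_b}M,\qquad d_a=s-K_{aa},\qquad\tilde K_{ab}=\frac{K_{ab}}{d_a}\mathbf 1_{a\ne b}.$$
By Lemma 2 and Eq. (2),
$$d_a=1+O(M^{-1/2+\varepsilon})\ \text{ w.o.p.},\qquad\tilde K_{ab}\prec\frac{\|Q\|_2}M\lesssim\nu:=M^{(\varepsilon-1)/2}. \tag{S9}$$
The bounds on $d_a$ and $\tilde K_{ab}\prec\nu$ hold simultaneously on $U_\varrho$. On the boundary circle this follows from a net, since the resolvent bound and $|\Phi'|\ge M^{-\varepsilon}$ make the derivatives polynomially bounded. The maximum principle gives the rest.

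Adding the selected vectors multiplies the characteristic polynomial by $\det(1-K/s)=s^{-\ell}\det(1-\tilde K)\prod_ad_a$. Therefore, w.o.p., unless $f$ has been set to zero,
$$f=f_0+\sum_a\operatorname{Log}d_a-\sum_{i\ge2}\frac1i\operatorname{Tr}\tilde K^i\qquad\text{on }U_\varrho, \tag{S10}$$
where $f_0$ does not depend on the selected vectors. The branches agree because both sides are analytic and vanish at infinity.

Now divide the indices into $j$ blocks of size $k$ and a remaining *base*. The base vectors have the law of $x$. For each block, take two independent copies from a law to be specified. Each $\omega\in\{0,1\}^j$ selects one copy of every block and so gives a sample $X^\omega$. Define
$$\Lambda(z)=\sum_\omega(-1)^{|\omega|}f(z;X^\omega).$$

**Lemma 3.** *Let $j$ be fixed, and let $a,b>0$ be constants with $\theta a>b+1$. The following three statements cannot all hold.*

*(i) $\mathbb P(X^\omega\in\mathcal E)$ is bounded away from zero.*

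*(ii) $\mathbb P(|\Lambda(z)|\le M^{-a})\to1$ uniformly in $z\in\Gamma$.*

*(iii) $\mathbb P(|\Lambda(z_*)|\ge M^{-b})\to1$.*

*Proof.* Apply the Cauchy–Schwarz inequality once for each block, as for the box norms of [22]. This shows that all $2^j$ samples lie in $\mathcal E$ with probability at least $\mathbb P(X^\omega\in\mathcal E)^{2^j}$. On that event, $\Lambda$ is analytic and $O(M)$ on the closed annulus.

By (ii) and Markov's inequality, $|\Lambda|\le M^{-a}$ on at least half of $\Gamma$ with probability tending to one. The subharmonic function $\log|\Lambda|$ is at most its boundary average against harmonic measure [23]. Hence $|\Lambda(z_*)|\lesssim M^{1-\theta a}$ with probability bounded away from zero, contradicting (iii). ∎

It remains to verify (i)–(iii) in each case. A *transversal* is a set $A$ with one index from each block. For a matrix $Y$, put
$$P_A(Y)=\sum_\omega(-1)^{|\omega|}\sum_\pi\prod_{a\in A}(x_a^\omega)^\top Yx_{\pi(a)}^\omega,$$
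where $\pi$ runs over the $(j-1)!$ cyclic permutations of $A$. Expand the traces in Eq. (S10) as sums over closed walks. An alternating sum over the blocks cancels every term that misses a block, and the shortest surviving walks are these cycles.

#### 5. Edges produced by many directions

In Case 1, take $j=j_1$ and $k=\lfloor M^{1-(1+\theta/2)\varepsilon}\rfloor$. Let all vectors be independent with the law of $x$, so that (i) holds. Put $\beta=\nu\sqrt k\asymp M^{-\theta\varepsilon/4}$.

These blocks are too large for Eq. (S10). We instead use the orthogonal Hoeffding decomposition $f=\sum_Bf_B$ in the block variables, conditionally on the base [24]. Here $f_B$ depends only on the base and the vectors indexed by $B$, and it has mean zero in each of the latter. Let $\nabla_A$ be the alternating sum over replacing the vectors indexed by $A$ with their copies. Then
$$\mathbb E|\nabla_Af|^2=2^{|A|}\sum_{B\supseteq A}\mathbb E|f_B|^2. \tag{S11}$$
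A set $B$ contributes to $\Lambda$ only if it meets every block. These contributions are orthogonal, with squared norms $2^j\mathbb E|f_B|^2$.

For $|A|\in\{j,j+1\}$, Eqs. (S8)–(S10) give $\nabla_Af\prec M^{-|A|/2}$ on $\Gamma$ and $\nabla_Af\prec\nu^{|A|}$ at $z_*$. Since $f$ is polynomially bounded, these bounds hold in $L^2$ up to a factor $M^{o(1)}$. On $\Gamma$, summing Eq. (S11) over transversals gives
$$\mathbb E|\Lambda|^2\le(k/M)^jM^{o(1)}.$$
Thus (ii) holds with $a=\varepsilon j/2$. At $z_*$, summing Eq. (S11) over sets of size $j+1$ gives
$$\Lambda(z_*)=\sum_{A\text{ transversal}}\nabla_Af_A+O_{L^2}\big(\beta^{j+1}M^{o(1)}\big). \tag{S12}$$

To identify the main term, let $Q$ be the matrix of Lemma 2 at $z_*$ for the full sample, and let $Q^A$ be the one with the vectors in $A$ removed. Set each to zero when Eq. (S4) fails for it, and let $\bar Q=\mathbb E[Q\mid\text{base}]$.

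By the Sherman–Morrison formula, removing one vector changes $Q$ by $\prec M^\varepsilon$ in Hilbert–Schmidt norm. The Efron–Stein inequality [24] therefore gives
$$\mathbb E\|Q-\bar Q\|_2^2+\mathbb E\|Q^A-\bar Q\|_2^2\le kM^{2\varepsilon+o(1)}=(\beta\nu M)^2M^{o(1)}.$$
Together with Eq. (S4), this shows that $\|\bar Q\|_2/(\nu M)\to1$ in probability. By convexity, $\|\bar Q\|\le2M^{1/2-\gamma/4}=o(\nu M)$.

For a transversal $A$, Eq. (S10) gives $\nabla_Af+P_A(Q^A/M)\prec\nu^jM^{-1/2+\varepsilon}$. Both $Q^A$ and $\bar Q$ are independent of the vectors indexed by $A$. Hölder's inequality then yields
$$\nabla_Af+P_A(\bar Q/M)=O_{L^2}(\nu^j\beta M^{o(1)}).$$
Conditioning on the base and on both copies of these vectors replaces $\nabla_Af$ by $\nabla_Af_A$. The resulting errors are odd under exchanging the two copies at any index of $A$, so they are orthogonal for different transversals. Hence Eq. (S12) becomes
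$$\Lambda(z_*)=-\sum_AP_A(\bar Q/M)+O_{L^2}\big(\beta^{j+1}M^{o(1)}\big). \tag{S13}$$

**Lemma 4.** *Let $j\ge4$ be even and $k$ be as above. If $Y$ is deterministic, $\|Y\|_2=1$ and $\|Y\|\to0$, then $|\sum_AP_A(Y)|\ge k^{j/2}(\log M)^{-j-1}$ with probability tending to one.*

*Proof.* We first show that $\mathbb E|P_A|^2\ge1$ for large $M$. Each term in its expansion corresponds to a union of two cycles, with a factor $O_*(1)$ on each edge.

Suppose that two vertices $a,b$ are joined by exactly one edge. Integrating the factors at $a$ over $x_a$ gives $w^\top Y^\#x_b$. Here $Y^\#$ is $Y$ up to transposition and conjugation, and the vector $w$ is independent of $x_b$ with $|w|=O_*(1)$. This has $L^2$ norm $O(\|Y\|)$, so the term is $o(1)$ by the Cauchy–Schwarz inequality.

In the remaining terms, the two cycles are equal or are reverses of each other. Consecutive vertices then carry the factor $(x_a^\top Yx_b)(x_a^\top Y'x_b)$, with $Y'=\bar Y$ or $Y'=Y^*$, respectively. Put $\kappa=\operatorname{Tr}YY'^\top$. It equals $1$ in the first situation and the real number $\operatorname{Tr}Y\bar Y$ in the second.

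Let the vertex $a$ have successor $b$ and predecessor $c$. Its two factors are quadratic forms in $x_a$, and by Eq. (2) their conditional means are $\kappa+O_*(\|Y\|)$. Their covariance has the form $x_b^\top Y'^\top GYx_b$, where $G$ depends only on $x_c$ and $\|G\|_2=O_*(1)$, again by Eq. (2). Since $\|Y'^\top GY\|_1\le\|Y\|\|G\|_2$, this covariance is $O_*(\|Y\|)$.

Integrating $x_a$ thus gives $\kappa^2+O_*(\|Y\|)$ and leaves a path. Integrating its endpoints one after another gives $\kappa^j+o(1)$ in total. Since $j$ is even,
$$\mathbb E|P_A|^2=2^j(j-1)!\,\big(1+(\operatorname{Tr}Y\bar Y)^j\big)+o(1)\ge1.$$

As $P_A=O_*(1)$, the Paley–Zygmund inequality gives $\mathbb P(|P_A|\ge1/2)\ge c$. Disjoint transversals are independent, so the fraction of transversals with $|P_A|\ge1/2$ has variance $O(1/k)$. It is at least $c/2$ with probability tending to one.

Now exchange the two copies at each index at random. This preserves the law and multiplies $P_A$ by a product of independent signs, one for each index in $A$. We condition on the vectors and sum over the signs one block at a time. We use the Littlewood–Offord inequality of Erdős [25]: if $k'$ of the numbers $b_l$ have modulus at least $b$, then $\mathbb P(|\sum\pm b_l|\le tb)\lesssim t/\sqrt{k'}$ for $t\ge1$.

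Suppose that a fraction $c'$ of the current coefficients have modulus at least $b$. Then at least a fraction $c'/2$ of the sums over the next block contain $c'k/2$ or more such coefficients. Each of these sums exceeds $b\sqrt k/\log M$ in modulus with probability $1-O(1/\log M)$. By Markov's inequality, a fraction at least $c'/4$ of the new coefficients do so, with probability tending to one. Repeating this $j$ times proves the lemma. ∎

Apply Lemma 4 conditionally on the base, with $Y=\bar Q/\|\bar Q\|_2$. The main term of Eq. (S13) is at least $c\beta^j(\log M)^{-j-1}$ with probability tending to one, and it dominates the error. So (iii) holds with $b=\theta\varepsilon j/4+1$. Since $\theta a-b=\theta\varepsilon j/4-1>1$, Lemma 3 excludes Case 1.

#### 6. Edges produced by few directions

In Case 2, condition (I) holds. Take $j=j_2$ and $k=\lfloor M^{1/2-\eta}\rfloor$. We bias the blocks toward the directions in which $q=q(z_*)$ is large.

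There is a real symmetric $G$ of rank at most four such that
$$\|G\|_2\le1,\qquad|\operatorname{Tr}(qG)^j|\ge c\|q\|^j. \tag{S14}$$
To see this, compress $q$ to the span of the real and imaginary parts of a top pair of singular vectors, which preserves its norm. By compactness in dimension at most four, it suffices to show that a matrix $Y$ vanishes if $\operatorname{Tr}(YG)^j=0$ for all real symmetric $G$. Rank-one choices of $G$ force $Y$ to be antisymmetric. The projection onto two coordinates $a,b$ then gives $2(-Y_{ab}^2)^{j/2}=0$.

By (I), the map $G'\mapsto\mathbb E[(x^\top G'x-\operatorname{Tr}G')xx^\top]$ on real symmetric matrices has an inverse of norm at most $L$ for $\|\cdot\|_2$. So there is a centered function $\varphi_0(x)=O_*(1)$ with $\mathbb E[\varphi_0xx^\top]=G$. Truncate it at $M^\gamma/2$, center it, and divide by $M^\gamma$. The result $\varphi$ satisfies
$$|\varphi|\le1,\qquad\mathbb E\varphi=0,\qquad G_\varphi:=\mathbb E[\varphi\,xx^\top]=M^{-\gamma}G+O(M^{-D})\quad\text{for every }D.$$
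To generate a copy of a block, draw $t$ uniformly from $[0,1]$, and then draw $k$ independent vectors with density $1+t\varphi$. Let $t_i^0,t_i^1$ be the parameters of the two copies of block $i$. We condition on them in the calculations below.

*Verification of (i).* The event $\mathcal E$ is invariant under permutations of the sample, so we may place the $jk$ biased vectors at random positions. Let $\mathcal L$ be the density of the resulting law with respect to the unbiased law. For two independent random sets $B,B'$ of $jk$ positions,
$$\mathbb E\mathcal L^2\le\mathbb E\,2^{|B\cap B'|}\le(1+jk/M)^{jk}\to1.$$
Hence $\mathbb P(X^\omega\in\mathcal E)=\mathbb P(\mathcal E)+o(1)$. The same comparison with Eq. (S8) shows that, with probability tending to one, $f$ is not set to zero for any $X^\omega$. We may therefore use Eq. (S10), with $Q$ built from the base.

*Verification of (ii).* On $\Gamma$, Lemma 2 applies with $1/4$ in place of $\gamma$. It gives $\|Q\|_2^2\lesssim M$ and $\|Q\|_4^4\lesssim M^{7/4}$. For a fixed $\omega$, let $K^\circ$ be the off-diagonal part of $K$, and expand $\mathbb E\|K^\circ\|_4^4$ conditionally on the base.

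A term with four distinct indices equals $M^{-4}\operatorname{Tr}(\Sigma_1Q\Sigma_2Q^*\Sigma_3Q\Sigma_4Q^*)$, where the $\Sigma_i$ are second-moment matrices of norm at most $2$. The other $O(k^3)$ terms are each $O(M^{-2})$. Thus $\mathbb E\|K^\circ\|_4^4\lesssim M^{-1/4}$, and $\|\tilde K\|_4\le M^{-1/20}$ with probability tending to one. Only the powers $i\ge j$ in Eq. (S10) contribute to $\Lambda$, and for these $|\operatorname{Tr}\tilde K^i|\le\|\tilde K\|_4^i$. So (ii) holds with $a=j/21$.

*Verification of (iii).* At $z_*$, use Eq. (S9) to bound the walks longer than $j$ and to replace each $d_a$ by one. This gives
$$\Lambda(z_*)=-\sum_AP_A(Q/M)+O\big(M^{(\varepsilon-\eta)(j+1)}\big).$$
Given the base, disjoint transversals are independent. The standard deviation of the sum is therefore $O(k^{-1/2}(k\nu)^j)$, which is within the same error. Its mean is
$$(j-1)!\,\Big(\frac kM\Big)^j\operatorname{Tr}(QG_\varphi)^j\prod_{i=1}^j(t_i^0-t_i^1).$$
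The trace $\operatorname{Tr}(QG)^j$ depends only on the compression of $Q$ to a deterministic subspace of dimension at most four. By the last claim of Lemma 2, Eq. (S14) also holds with $Q$ inside the trace and a smaller constant, with probability tending to one. The mean then has modulus at least
$$cM^{-(\eta+2\gamma)j}\prod_i|t_i^0-t_i^1|.$$
The product is almost surely positive, and its law does not depend on $M$. Our parameters satisfy $2\gamma j+\varepsilon(j+1)<\eta$, so the mean dominates the errors. Hence (iii) holds with $b=2\eta j$.

Since $\theta a-b=\theta j(1/21-1/50)>1$, Lemma 3 excludes Case 2 as well. This proves Eq. (S2) and Theorem 1. ∎

### B. Derivation of the bound on reentrance

In this section, we prove Theorem 2. We return to the variables of Eq. (3) and take $z_0=-r/(1-r)$, so that $\rho(\alpha)=(1-r)R$. For $|z-z_0|>R$, let $\zeta(z)$ be the inverse of $\Phi_\alpha$ given by Lemma 1, and put
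$$h(z)=z-\alpha\zeta(z).$$

#### 1. A bound on $h$

We claim that
$$|h(z)-z_0|\le R. \tag{S15}$$
Fix the weights, the point $z$, and a radius $R'$ with $R<R'<|z-z_0|$. Replace the weights by direct sums of $d$ copies, multiply $N$ and $M$ by $d$, and take Gaussian patterns. This leaves $F$ and $\Phi_\alpha$ unchanged, and $z$ is admissible as $d\to\infty$.

By Sec. A.3, the eigenvalues $\mu_i$ of the $M\times M$ matrix $\mathcal K=(v_l^\top u_m/N)$ lie w.o.p. in the closed disc $\mathcal D$ of radius $R'$ about $z_0$. By Cramer's rule and the determinant identity preceding Eq. (S10), with one selected vector, the $m$th diagonal entry of $(z-\mathcal K)^{-1}$ is $s/(zd_m)$. Since $d_m\to1$ uniformly in $m$ w.o.p.,
$$\frac1M\sum_i\frac1{z-\mu_i}\longrightarrow\frac sz=\frac1{\alpha\zeta(z)}=\frac1{z-h(z)}.$$
We now use the convexity argument behind Walsh's coincidence theorem. The image of $\mathcal D$ under $\mu\mapsto1/(z-\mu)$ is a closed disc, so it contains these averages and their limit. Hence $h(z)\in\mathcal D$. Letting $R'\downarrow R$ proves Eq. (S15).

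#### 2. Comparison of two loads

Let $R'>R$, and consider the region $|z-z_0|\ge R'/\sqrt p$. By Eq. (S3), $F(\zeta(z))<p\alpha$ there. So $\zeta(z)$ lies in the unbounded component $\Omega'$ of $\{F<p\alpha\}$. Because $\Phi_\alpha$ is affine in $\alpha$,
$$\Psi(z):=\Phi_{p\alpha}(\zeta(z))=pz+(1-p)h(z).$$
On the boundary circle of the region,
$$|\Psi-z_0|\le\sqrt p\,R'+(1-p)\max|h-z_0|,$$
with the maximum taken over that circle.

If $|w-z_0|$ exceeds this bound, then $\Psi-w$ has winding number zero on the circle and one on a very large circle. Hence $w\in\Phi_{p\alpha}(\Omega')$. By Lemma 1 at load $p\alpha$, whose proof does not need an integer number of patterns, $w$ is not on the curve $\Phi_{p\alpha}(\{F=p\alpha\})$. Therefore
$$\rho(p\alpha)\le\max\Big\{r,\ (1-r)\big(\sqrt p\,R'+(1-p)\max|h-z_0|\big)\Big\}. \tag{S16}$$
Insert Eq. (S15), let $R'\downarrow R$, and recall that $r\le\rho(\alpha)$. This proves Eq. (8), since $1+\sqrt p-p$ has its maximum $5/4$ at $p=1/4$.

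The statement about $\hat\rho$ follows from Eq. (S2). We use its lower bound at $M$, and its upper bound with a union bound over $M'$.

For the first half of (b), put $m_0=N^{-1}\operatorname{Tr}\Sigma_{uv}G_\zeta$, so that $h=zm_0/(\alpha+m_0)$. The matrix $q$ has rank at most $N$, so $|m_0|\le\sqrt F\le\sqrt{p\alpha}$ on the circle. For $\alpha>1$, this gives
$$|h|\le\frac{R'+|z_0|}{\sqrt\alpha-1}.$$
Equation (S16) now yields
$$\rho(p\alpha)\le\sqrt p\,\rho(\alpha)+(1-p)\Big(r+\frac{r+\rho(\alpha)}{\sqrt\alpha-1}\Big).$$
If $r<1/2$, $\rho(\alpha)<1$ and $\sqrt\alpha\ge3/(1-2r)$, the last bracket is less than $1/2$. Then $\rho(p\alpha)<\sqrt p+(1-p)/2\le1$.

#### 3. Sharpness

For $b>0$ and large $\alpha$, take the isotropic Gaussian ensemble with
$$\sigma=\frac b{(1-r)\sqrt\alpha},\qquad\tau=-\frac r{b\sqrt\alpha}.$$
At load $p\alpha$, the map $z\mapsto r+(1-r)z$ sends the ellipse in Eq. (5) to an ellipse with center $r(1-p)-r/\alpha$ and semi-axes $b\sqrt p\,(1\pm\tau^2)$. Hence, for $0<p\le1$,
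$$\lim_{\alpha\to\infty}\rho(p\alpha)=\max\{r,\ r(1-p)+b\sqrt p\}.$$
With $b=r>0$, the ratio $\rho(p\alpha)/\rho(\alpha)$ tends to $1+\sqrt p-p$. This completes (a).

If $r>1/2$, take $p=1/(4r^2)$. At $b=1$, the limit equals $r+1/(4r)>1$. It remains above one for $b$ slightly below one, while $\rho(\alpha)\to\max\{r,b\}<1$. This completes (b). ∎

### C. Construction of prescribed instability windows

In this section, we prove Theorem 3 by assigning each window to a separate oscillation frequency. For a large parameter $Y$, put
$$c_l=\frac1{\sqrt{a_l}}+\frac1{\sqrt{b_l}},\qquad t_l^\pm=-\frac1{\sqrt{a_lb_l}}\pm i\,lY\qquad(1\le l\le k).$$
Let $O_l$ be a real normal $2\times2$ matrix with eigenvalues $t_l^\pm$. Let $\epsilon$ be the reciprocal of a large integer that divides $N$, and define
$$E_l=\begin{pmatrix}1&e_l\\0&0\end{pmatrix},\qquad\epsilon(1+e_l^2)|t_l^\pm|^2=c_l^2.$$
The equation has a real solution $e_l$ when $\epsilon$ is small. Take $n=N$ and $W_2=1$. Let $W_1$ be the direct sum of $\epsilon N$ copies of each $E_l\otimes O_l$, padded with zeros.

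Since $E_l^2=E_l$, the corresponding block of $W_2^\top G_\zeta W_1$ is $E_l\otimes O_l(\zeta-O_l)^{-1}$. Thus
$$F(\zeta)=\sum_{l,\pm}\frac{c_l^2}{|\zeta-t_l^\pm|^2},\qquad\Phi_\alpha(\zeta)=\alpha\zeta+\epsilon\sum_{l,\pm}\frac{\zeta\,t_l^\pm}{\zeta-t_l^\pm}.$$
Neither function depends on $N$, and $F$ does not depend on $\epsilon$.

Any $\zeta$ is at distance less than $Y/2$ from at most one pole, and the other poles contribute $O(Y^{-2})$ to $F$. As $Y\to\infty$, the level set $\{F=\alpha\}$ is therefore within Hausdorff distance $o(1)$ of the union of the circles with centers $t_l^\pm$ and radii $c_l/\sqrt\alpha$. Uniformly in $\alpha\in\mathcal I$,
$$\max_{F(\zeta)=\alpha}\operatorname{Re}(\alpha\zeta)\longrightarrow\max_l\Big(c_l\sqrt\alpha-\frac\alpha{\sqrt{a_lb_l}}\Big)=1-\min_l\Big(\sqrt{\frac\alpha{a_l}}-1\Big)\Big(\sqrt{\frac\alpha{b_l}}-1\Big).$$
The limit is greater than one inside the windows and less than one outside them, with a uniform margin on $\mathcal I$.

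Fix $Y$ large enough to keep a margin. On the level sets, $\Phi_\alpha(\zeta)=\alpha\zeta+O(\epsilon)$. So we may then fix $\epsilon$ small enough that $\max_{z\in\mathcal H_\alpha}\operatorname{Re}z-1$ has the required sign, again with a uniform margin. The sets $\mathcal H_\alpha$ are uniformly bounded for $\alpha\in\mathcal I$, and
$$|r+(1-r)z|^2=1+2(1-r)(\operatorname{Re}z-1)+(1-r)^2|z-1|^2.$$
Hence $\rho(\alpha)-1$ has the same sign for all $r$ sufficiently close to one. ∎
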